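# ShiftFR: A Follow-the-Ridge Algorithm with Near-Optimal Sample Complexity for Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential games in machine learning are solved from samples, so an algorithm must recognize local minimax points without seeing the exact Hessian. The main theorem of Gao, Liu, Ng and Zhou identifies the stable points of their HessianFR algorithm with the strict local minimax points when derivatives are exact. For sampled derivatives they prove attraction up to an error floor. We give an algorithm, ShiftFR, for which both directions hold with sampled derivatives. Almost surely, each run either reports failure or converges to a strict local minimax point, and every such point attracts a neighborhood with high probability. The algorithm uses single-sample gradients and Hessian-vector products, and linear memory. Its error attains the Cramér–Rao covariance. Its query complexity is optimal up to logarithmic factors among all randomized algorithms, for every size of the data set.

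## 1. Introduction

Training a generative adversarial network or a robust classifier leads to the game
$$\min_{x}\max_{y} f(x,y),\qquad f=\mathbb E f_\xi .$$
The leader $x\in\mathbb R^{d_1}$ moves first, the follower $y\in\mathbb R^{d_2}$ responds, and $\xi$ is a data sample. We assume neither convexity nor concavity, and we write $d=d_1+d_2$. The local solutions that respect the order of play are the local minimax points of Jin, Netrapalli and Jordan [17].

With exact derivatives, several algorithms single out the strict local minimax points. They include gradient descent ascent (GDA) with a large ratio of learning rates [11, 17], Follow-the-Ridge (FR) [9, 23], and modified Newton methods [6]. Gao, Liu, Ng and Zhou [13] added a Newton term to FR. Their main theorem states that, for suitable learning rates, the strictly stable fixed points of the resulting HessianFR are the strict local minimax points.

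Later work also reaches degenerate solutions, again with exact oracles [3, 4, 16]. The closest result to ours is Theorem 10 of Chen, Cui, Kim and Tang [4]. It combines a root-finding iteration with a determinant test, and its possible limits are exactly the strict local minimax points. Each round takes $d+2$ exact gradients, $O(d^3)$ operations and $O(d^2)$ memory.

Less is known for sampled derivatives. Stochastic HessianFR [13, Section 3.2] inverts a sampled Hessian in each of $T$ steps. It uses batches of order $\varepsilon^{-2}\log(dT/\delta)$ to reach an error floor of order $\varepsilon$ with probability $1-\delta$, and no converse is proved. Fiez, Chasnov and Ratliff [10] study noisy Stackelberg dynamics by stochastic approximation. Stochastic cubic regularization [5] requires global strong concavity in $y$.

Explicit local rates for stochastic GDA are due to Li, Farnia, Das and Jadbabaie [18, Theorem 4.4]. Their bound is $\tilde O(\kappa_x^3\kappa_y^3C_P^2\sigma_g^2/(L^2\varepsilon^2))$ gradients. Here $L$ is the smoothness constant, $\kappa_x$ and $\kappa_y$ are the players' condition numbers, $\sigma_g^2$ is the gradient variance, and $C_P$ is the condition number of an eigenbasis.

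We strengthen the theorem of [13] by means of a new algorithm. Let $z^*$ be a strict local minimax point with Hessian $H_*$ and gradient covariance $\Sigma$. Let $\gamma>0$ be its *margin* (Definition 2.2), and put $\kappa_*=L/\gamma$ and $\sigma^2=\operatorname{tr}(H_*^{-1}\Sigma H_*^{-1})$. Let $n\le\infty$ be the size of the data set. Our contributions are as follows.

- **Both directions hold under sampling.** For every fixed choice of parameters, a run that does not report failure converges almost surely to a strict local minimax point. No assumption is made on the other critical points. Conversely, with suitable parameters each strict local minimax point attracts an explicit ball, and there is no error floor (Theorem 3.5).

- **The cost is determined up to logarithms.** Accuracy $\varepsilon$ takes
$$\tilde O\Big(\kappa_*\min\{\kappa_*,\sqrt n\}+\min\{\sigma^2/\varepsilon^2,\ n\}\Big)\tag{1.1}$$
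single-sample queries. Both terms are necessary for any randomized algorithm that recognizes and locates these points (Theorem 4.1). For $n=\infty$, the error is asymptotically normal with the Cramér–Rao covariance.

- **The minimax condition is tested without the Schur complement.** We reduce it to the smallest singular values of $O(\log\kappa_*)$ shifted Hessians. Each is estimated from sampled products using an imaginary shift (Lemmas 3.3 and 3.4).

We show below that $\sigma^2=O(\kappa_x^2\kappa_y^2\sigma_g^2/L^2)$. The accuracy term in (1.1) therefore improves that of [18] by a factor of order at least $\kappa_x\kappa_yC_P^2$. Like HessianFR, and unlike GDA, our algorithm uses Hessian-vector products.

## 2. Preliminaries

**Notation.** We write $z=(x,y)$ and $H(z)=\nabla^2f(z)$, with blocks $H_{xx},H_{xy},H_{yx},H_{yy}$. The Schur complement is $S=H_{xx}-H_{xy}H_{yy}^{-1}H_{yx}$, and $\Pi=\operatorname{diag}(I_{d_1},0)$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\sigma_{\min}$ is the smallest singular value. Norms are Euclidean or spectral, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. On complex vectors we use the real inner product $\langle u,v\rangle=\operatorname{Re}\bar u^{\top}v$.

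**Assumption 2.1 (Mean-square smoothness).** The functions $f$ and $f_\xi$ are $C^2$. The derivatives $\nabla f_\xi(z)$ and $\nabla^2f_\xi(z)$ are square integrable, with means $\nabla f(z)$ and $H(z)$. For a known $L$ and all $z,v$,
$$\|\nabla^2f_\xi(z)v\|_{L^2}\le L\|v\|.$$

It follows that $\|H(z)\|\le L$ and $\|\nabla f_\xi(z)-\nabla f_\xi(z')\|_{L^2}\le L\|z-z'\|$. A single run of our algorithm uses the assumption only on a bounded ball. There, every finite sum of $C^2$ functions satisfies it for some $L$.

A *query* returns one vector $\nabla f_\xi(z)$ or $\nabla^2f_\xi(z)v$. If $\xi$ is uniform on $\{1,\dots,n\}$, the algorithm may choose the index. Thus $n=1$ is the deterministic setting. We write $n=\infty$ when the law of $\xi$ is arbitrary and each query uses a fresh sample.

### 2.1. Why the Margin

At a local minimax point, $\nabla f=0$ and $H_{yy}\preceq0$. If moreover $H_{yy}\prec0$, then $S\succeq0$. A critical point with $H_{yy}\prec0$ and $S\succ0$ is a local minimax point, and is called *strict* [17].

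Noise in $H_{yy}$ is amplified in $S$, so we restate strictness through a more stable quantity.

**Definition 2.2 (Margin).** The margin of a symmetric $d\times d$ matrix is
$$m(H)=\min\{\lambda_{d_1}(H),\,-\lambda_{\max}(H_{yy})\}.$$
The margin of a point $z$ is $m(H(z))$.

**Proposition 2.3 (Properties of the margin).**

(a) $m(H)>0$ if and only if $H_{yy}\prec0$ and $S\succ0$.

(b) $|m(H)-m(H')|\le\|H-H'\|$.

(c) If $m(H)>0$, then $\sigma_{\min}(H+p\Pi)\ge m(H)$ for all $p\ge0$.

(d) Suppose that $\|H\|\le L$, $S\succeq\mu_xI$ and $H_{yy}\preceq-\mu_yI$, with $\mu_x,\mu_y\in(0,L]$. Put $\kappa_x=L/\mu_x$ and $\kappa_y=L/\mu_y$. Then $L/m(H)\le3\kappa_x\kappa_y$.

*Proof.* If $H_{yy}\prec0$, then $H$ is congruent to $\operatorname{diag}(S,H_{yy})$, so (a) is Sylvester's law of inertia. Part (b) is Weyl's inequality. For (c), the Courant–Fischer formula gives
$$\lambda_{d_1}(H+p\Pi)\ge\lambda_{d_1}(H)\ge m(H),\qquad \lambda_{d_1+1}(H+p\Pi)\le\lambda_{\max}(H_{yy})\le-m(H).$$

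For (d), let $W$ have the block rows $I$ and $-H_{yy}^{-1}H_{yx}$. Then $H^{-1}=WS^{-1}W^\top+\operatorname{diag}(0,H_{yy}^{-1})\preceq WS^{-1}W^\top$. Also,
$$W^\top W\preceq I+\mu_y^{-1}(S-H_{xx})\preceq L^{-1}(\kappa_x+\kappa_y+\kappa_x\kappa_y)S.$$
Hence $1/\lambda_{d_1}(H)=\lambda_{\max}(H^{-1})\le\|WS^{-1/2}\|^2\le3\kappa_x\kappa_y/L$. The other term in the margin is at least $\mu_y$. ∎

### 2.2. Why Not HessianFR Itself

The HessianFR update is
$$x^+=x-\eta_x\nabla_xf,\qquad y^+=y+\eta_{y1}\nabla_yf-\eta_{y2}H_{yy}^{-1}\nabla_yf-H_{yy}^{-1}H_{yx}(x^+-x).\tag{2.1}$$
The proof of the converse in [13, Theorem 3.2] lets the ratios of the learning rates vary. For one fixed choice of rates, the converse can fail.

Take $\eta_x,\eta_{y1},\eta_{y2}\in(0,1]$ and $f=\frac12(x^2+ay^2)$ with $0<a<\eta_{y2}/\eta_{y1}$. Then (2.1) multiplies $x$ by $1-\eta_x$ and $y$ by $1+a\eta_{y1}-\eta_{y2}$. The origin is strictly stable, although the follower is at a minimum. A converse that holds for every parameter choice therefore needs a modified algorithm.

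## 3. ShiftFR

We first describe the algorithm. We then construct its two subroutines and prove the main theorem.

### 3.1. Stochastic Algorithm

#### 3.1.1. Motivation

The Hessian at a strict local minimax point is indefinite. However, $\langle v,(I+\mathrm iK)v\rangle=\|v\|^2$ for every real symmetric $K$. A system with matrix $I+\mathrm iK$ is therefore strongly monotone, and can be solved from sampled products.

We use such systems twice. The routine Solve approximates $H^{-1}g$. The routine Test distinguishes margin at least $\theta$ from margin at most $\theta/4$. Throughout Section 3,
$$\kappa=L/\theta,\qquad \mathcal C=\kappa\min\{\kappa,\sqrt n\}.$$

> **Algorithm 1 (ShiftFR).** Choose $z_0$, $\theta\in(0,L]$, $r>0$, $s\ge0$, $\delta\in(0,1/6)$ and accuracies $\alpha_t\in(0,1/50]$. Put $r_t=2^{-t/4}r$ and $b_t=\lceil(50\kappa)^2+2^ts\rceil$. For $t=0,1,\dots$:
>
> 1. If $t=2^j-1$ for an integer $j\ge0$, run $\mathrm{Test}(z_t,2^{-j-1}\delta)$. Stop if it rejects.
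> 2. Let $g_t$ be the mean of $b_t$ independent sampled gradients at $z_t$. If $b_t\ge n$, use $g_t=\nabla f(z_t)$ instead.
> 3. Compute $u_t=\mathrm{Solve}(z_t,g_t,\alpha_t)$.
> 4. Stop if $\|u_t\|>4r_t$. Otherwise set $z_{t+1}=z_t-u_t/2$.

Stopping means reporting failure. Every call uses fresh randomness. All iterates lie within $2\sum_tr_t<13r$ of $z_0$.

#### 3.1.2. Relation to other algorithms

With exact derivatives and an exact solve, step 4 is (2.1) with $\eta_{y1}=0$, $\eta_{y2}=1/2$, and the leader's move replaced by
$$x^+-x=-\tfrac12S^{-1}(\nabla_xf-H_{xy}H_{yy}^{-1}\nabla_yf).$$
This is a damped form of Evtushenko's Newton method [9, 24].

Several other ingredients are also known. Root finding is paired with a curvature test in [4], and inertia conditions are used in [6]. Imaginary shifts are a standard preconditioner for indefinite systems [8]. Inverse iteration with sampled products is used for extreme eigenvalues in [2, 14]. Growing batches attain the statistical rate in convex minimization [12]. The new step is Lemma 3.3, which makes the minimax condition testable at nearly the cost of one linear solve.

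### 3.2. Computation of the Hessian Inverse

Call a real symmetric matrix $K$ *accessible* if $K=\mathbb EK_\xi$, a product $K_\xi v$ costs one query, and $\|K_\xi v\|_{L^2}\le\Lambda\|v\|$ with $\Lambda=4\kappa$.

For complex $v$, set $\hat Kv=K_\xi\operatorname{Re}v+\mathrm iK_{\xi'}\operatorname{Im}v$, with fresh samples $\xi,\xi'$. This map is real-linear and unbiased, and it obeys the same bound.

**Lemma 3.1 (Shifted systems).** Let $K$ be accessible, let $R=(I+\mathrm iK)^{-1}$, and let $\alpha\in(0,1/2]$. There is a random real-linear map $\mathcal R$ such that
$$\|\mathcal Rb-Rb\|_{L^2}\le\alpha\|Rb\|\quad\text{for every }b.$$
Applying it takes $O(\mathcal C\alpha^{-2})$ expected queries and $O(d)$ memory.

*Proof.* Put $u^*=Rb$. Both recursions below start at zero and are real-linear in $b$.

*Case $n>\Lambda^2$.* Let $u_{j+1}=u_j-\eta_j(u_j+\mathrm i\hat Ku_j-b)$, where $\eta_j=2/k_j$ and $k_j=j+8\Lambda^2$. The error $e_j=u_j-u^*$ satisfies
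$$e_{j+1}=(1-\eta_j)e_j-\mathrm i\eta_j\big(\hat Ke_j+(\hat K-K)u^*\big).$$
In the squared norm the cross term has mean zero, because $\langle e_j,\mathrm iKe_j\rangle=0$. Since $\eta_j(1+2\Lambda^2)\le1$, we get
$$\mathbb E\|e_{j+1}\|^2\le(1-\eta_j)\mathbb E\|e_j\|^2+2\eta_j^2\Lambda^2\|u^*\|^2.$$
Using $(k-1)/k^2\le1/(k+1)$, induction gives $\mathbb E\|e_j\|^2\le8\Lambda^2\|u^*\|^2/k_j$. So $\lceil8\Lambda^2/\alpha^2\rceil$ steps suffice.

*Case $n\le\Lambda^2$.* We use the variance-reduced extragradient method of Alacaoglu and Malitsky [1], and include its short analysis. Put $p=1/n$ and $\tau=1/(\sqrt n\Lambda)\le p$. With $\tilde u_j=(1-p)u_j+pw_j$, let
$$h_j=\frac{\tilde u_j+\tau(b-\mathrm iKw_j)}{1+\tau},\qquad u_{j+1}=h_j-\frac{\mathrm i\tau}{1+\tau}\hat K(h_j-w_j).$$
Set $w_{j+1}=u_{j+1}$ with probability $p$, and $w_{j+1}=w_j$ otherwise. The exact product $Kw_j$ is recomputed only when $w_j$ changes, so a step costs $O(1)$ expected queries.

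Subtract $u^*$ from all variables. They then obey the same recursion with $b=0$. We have $\langle h_j,\mathrm iKh_j\rangle=0$, $\mathrm i\tau Kw_j=\tilde u_j-(1+\tau)h_j$ and $\tau^2\Lambda^2=p$. Conditionally on the past, these give
$$(1+\tau)\mathbb E\|u_{j+1}\|^2\le2\langle h_j,\tilde u_j\rangle-\|h_j\|^2+p\|h_j-w_j\|^2\le(1-p)\|u_j\|^2+p\|w_j\|^2.$$
Thus $A_j=\mathbb E\|u_j\|^2$ and $B_j=\mathbb E\|w_j\|^2$ satisfy
$$(1+\tau)A_{j+1}\le(1-p)A_j+pB_j,\qquad B_{j+1}=pA_{j+1}+(1-p)B_j.$$
Put $c=1+\tau/(2p)\le2$ and $\varrho=1-\tau/4$. Then $(1+\tau/2)/(1+\tau)\le\varrho$ and $p+(1-p)c=c-\tau/2\le c\varrho$. By induction, $A_j\le\varrho^j\|u^*\|^2$ and $B_j\le c\varrho^j\|u^*\|^2$. So $O(\sqrt n\Lambda\log(1/\alpha))$ steps suffice. ∎

**Lemma 3.2 (The routine Solve).** Let $\alpha\in(0,1/50]$. There is a routine $\mathrm{Solve}(z,g,\alpha)$ that uses $O(\mathcal C\alpha^{-3})$ expected queries. If $H=H(z)$ has $\sigma_{\min}(H)\ge\theta/4$, its output $u$ satisfies $\|u-H^{-1}g\|_{L^2}\le\alpha\|H^{-1}g\|$.

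*Proof.* The matrix $K=4H/\theta$ is accessible, and the hypothesis gives $\|R\|\le2^{-1/2}$. Let $v_0=0$ and $v_{j+1}=\mathcal R_j(v_j+4\mathrm ig/\theta)$, with independent maps $\mathcal R_j$ of accuracy $\alpha/8$.

For $v^*=H^{-1}g$ we have $R(v_j+4\mathrm ig/\theta)=v^*+R(v_j-v^*)$. Therefore
$$\|v_{j+1}-v^*\|_{L^2}\le\tfrac34\|v_j-v^*\|_{L^2}+\tfrac\alpha8\|v^*\|.$$
The relative error after $j$ steps is at most $(3/4)^j+\alpha/2$. Return $\operatorname{Re}v_j$ for $j=\lceil4\ln(2/\alpha)\rceil$. ∎

### 3.3. Testing the Minimax Condition

The eigenvalue $\lambda_{d_1}(H)$ lies in the middle of the spectrum, so its sign cannot be read from the extreme eigenvalues. If it is negative, however, the path $H+p\Pi$ must cross a singular matrix. After rescaling, a geometric grid of shifts finds the crossing.

For $0\le j\le J:=\lceil\log_{5/4}(1+\kappa)\rceil$, put $p_j=((5/4)^j-1)\theta$ and $D_j=\theta I+p_j\Pi$. Define
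$$K_j=D_j^{-1/2}(H+p_j\Pi)D_j^{-1/2},\qquad K_j'=\frac{H_{yy}-p_jI}{\theta+p_j}.\tag{3.1}$$
For $H=H(z)$ these matrices are accessible, since their sampled versions have mean-square bound $\kappa+1\le\Lambda$.

**Lemma 3.3 (Shift criterion).** Let $\|H\|\le L$. If $m(H)\ge\theta$, then every matrix in (3.1) has $\sigma_{\min}\ge1$. If $m(H)\le\theta/4$, then one of them has $\sigma_{\min}\le1/4$.

*Proof.* Let $m(H)\ge\theta$. Then $K_j'\preceq-I$. If $K_j$ had an eigenvalue $\lambda\in(-1,1)$, then
$$H+p_j\Pi-\lambda D_j=H+(1-\lambda)p_j\Pi-\lambda\theta I$$
would be singular. This contradicts Proposition 2.3(c), because $|\lambda|\theta<m(H)$.

Now let $m(H)\le\theta/4$. For each $p\in[0,L]$, the grid contains an index $j$ with
$$0\le p-p_j\le(\theta+p_j)/4.\tag{3.2}$$

Suppose first that $p:=\lambda_{\max}(H_{yy})\ge-\theta/4$. If $p\le0$, then $\sigma_{\min}(K_0')\le1/4$. If $p>0$, then (3.2) gives $\sigma_{\min}(K_j')\le1/4$.

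Otherwise $\lambda_{d_1}(H)\le\theta/4$. If this eigenvalue is nonnegative, take $K_0=H/\theta$. If it is negative, note that
$$\lambda_{d_1}(H+L\Pi)\ge\lambda_{\min}(H_{xx})+L\ge0$$
by the Courant–Fischer formula. By continuity, $H+p\Pi$ is singular for some $p\in(0,L]$. Choose $j$ by (3.2). Then $K_j$ differs from the singular matrix $D_j^{-1/2}(H+p\Pi)D_j^{-1/2}$ by at most $1/4$ in norm. ∎

**Lemma 3.4 (The routine Test).** Let $\beta\in(0,1/2]$. There is a routine $\mathrm{Test}(z,\beta)$ that uses $O(\mathcal C\log^5(d\kappa/\beta))$ expected queries. If $m(H(z))\ge\theta$, it accepts with probability at least $1-\beta$. If $m(H(z))\le\theta/4$, it rejects with probability at least $1-\beta$.

*Proof.* Let $\ell=\lceil\log_2(1/\beta)\rceil$. Let $q$ be the least integer with $q\ge20$ and $4(J+1)\ell d(2/3)^q\le\beta$.

A *probe* of $K$ draws a real standard Gaussian vector $w$ and computes $\Phi w$. Here $\Phi=\mathcal R_q\cdots\mathcal R_1$ is a product of independent maps from Lemma 3.1, each of accuracy $\alpha=1/(10q)$. The probe *fires* if $\|\Phi w\|^2>(3/4)^q$. Test makes $\ell$ independent probes of each matrix in (3.1), and rejects if any fires. Its expected cost is $O(J\ell q^3\mathcal C)$, as claimed.

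Fix a unit vector $v$ and put $E_j=\|\mathcal R_j\cdots\mathcal R_1v-R^jv\|_{L^2}$. Lemma 3.1 gives $E_j\le(1+\alpha)\|R\|E_{j-1}+\alpha\|R\|^j$. Hence
$$\|\Phi v-R^qv\|_{L^2}\le\big((1+\alpha)^q-1\big)\|R\|^q\le0.11\|R\|^q.\tag{3.3}$$
Note also that $\|R\|^2=1/(1+\sigma_{\min}(K)^2)$.

Suppose that $m(H(z))\ge\theta$. Then $\|R\|^2\le1/2$ for every matrix in (3.1). Summing over a basis in (3.3) gives $\mathbb E\|\Phi w\|^2\le2d\,2^{-q}$. Each probe fires with probability at most $2d(2/3)^q$, and a union bound completes this case.

Suppose that $m(H(z))\le\theta/4$. Some $K$ in (3.1) has $\|R\|^2\ge16/17$. Let $v$ be a real unit eigenvector of $K$ whose eigenvalue has least modulus. Then $\|R^qv\|=\|R\|^q$. By (3.3) and Markov's inequality, $\|\Phi v\|\ge\|R\|^q/2$ with probability at least $0.95$.

Write $w=Zv+w^\perp$, and condition on $\Phi$ and $w^\perp$. By linearity, the values of $Z$ for which the probe does not fire lie in an interval of length at most $2(3/4)^{q/2}/\|\Phi v\|$. The density of $Z$ is below $1/2$. So the probe fails to fire with probability at most
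$$0.05+2(51/64)^{q/2}<1/2.$$
All $\ell$ probes of $K$ fail to fire with probability at most $2^{-\ell}\le\beta$. ∎

### 3.4. Convergence Analysis

For a strict local minimax point $z^*$, write
$$H_*=H(z^*),\qquad\gamma=m(H_*),\qquad V=H_*^{-1}\operatorname{Cov}(\nabla f_\xi(z^*))H_*^{-1},$$
and let $\omega(r)=\gamma^{-1}\sup_{\|z-z^*\|\le r}\|H(z)-H_*\|$. Let $N_t$ be the number of queries made before round $t$.

**Theorem 3.5 (Convergence of ShiftFR).** Let Assumption 2.1 hold, with any $1\le n\le\infty$. Algorithm 1 uses $O(d)$ memory and has the following properties.

(i) *Limits.* For every start and every choice of parameters, almost surely the run either stops or converges to a strict local minimax point of margin at least $\theta/4$. If $m(H(z_0))\le\theta/4$, it stops in round $0$ with probability at least $1-\delta$.

(ii) *Attraction.* Let $z^*$ be any strict local minimax point, let $\sigma^2\ge\operatorname{tr}V$, and put $\rho=\sqrt\delta\,r$. Suppose that
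$$\theta\le\gamma/2,\qquad\omega(r)\le1/50,\qquad s\ge\sigma^2/\rho^2,\qquad\|z_0-z^*\|\le\rho.$$
Then there is an event $\mathcal E$ of probability at least $1-6\delta$ on which the run never stops and $\|z_t-z^*\|\le r_t$ for all $t$. Moreover,
$$\mathbb E\big[\|z_t-z^*\|^2\mathbf 1_{\mathcal E}\big]\le2^{1-t}\rho^2.\tag{3.4}$$

(iii) *Cost.* In (ii), take $s=\sigma^2/\rho^2$ and $\alpha_t=1/50$. For $0<\varepsilon\le\rho/2$, the bound (3.4) is at most $\varepsilon^2$ at $T=\lceil\log_2(2\rho^2/\varepsilon^2)\rceil$, and
$$\mathbb EN_T=O\left(\mathcal C\Big(\log\frac\rho\varepsilon+\log^6\frac{d\kappa}\delta\Big)+\min\Big\{\frac{\sigma^2}{\varepsilon^2},\ n\log\frac\rho\varepsilon\Big\}\right).$$
The implied constant is absolute.

(iv) *Efficiency.* In (ii), take $n=\infty$, $s>0$ and $\alpha_t=1/(50+t)$. Conditionally on $\mathcal E$, the vector $\sqrt{N_t}\,(z_t-z^*)$ converges in distribution to $\mathcal N(0,V)$.

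*Proof.* Each routine stores a bounded number of vectors, which gives the memory bound. Write $H_t=H(z_t)$.

**(i)** The claim about round $0$ is Lemma 3.4. On the event that the run never stops, step 4 forces $u_t\to0$ and $z_t\to\bar z$ for some $\bar z$.

The probability that test number $j$ accepts a point of margin at most $\theta/4$ is at most $2^{-j-1}\delta$. By the Borel–Cantelli lemma, almost surely this happens only finitely often. So on a run that never stops, $m(H_t)>\theta/4$ in all late test rounds. Continuity gives $m(H(\bar z))\ge\theta/4$.

It remains to show that $\nabla f(\bar z)=0$. Consider a round with $m(H_t)\ge\theta/4$ and $\nabla f(z_t)\ne0$, and condition on the history before step 2. The Paley–Zygmund inequality gives
$$\Pr\big(\|g_t\|\ge\tfrac12\|\nabla f(z_t)\|\big)\ge\frac{\|\nabla f(z_t)\|^2}{4\,\mathbb E\|\nabla f_\xi(z_t)\|^2}.$$
The denominator is bounded on bounded sets. Given $g_t$, Lemma 3.2 yields $\|u_t\|\ge\frac12\|H_t^{-1}g_t\|\ge\|g_t\|/(2L)$ with probability at least $1/2$.

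On runs with $\nabla f(\bar z)\ne0$, the conditional probabilities of the events $\|u_t\|\ge\|\nabla f(z_t)\|/(4L)$ therefore have infinite sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many of these events occur on almost all such runs. This contradicts $u_t\to0$. Proposition 2.3(a) now proves (i).

**(ii)** Let $e_t=z_t-z^*$. Let $G_t$ be the event that round $t$ begins and $\|e_j\|\le r_j$ for all $j\le t$. Put $\mathcal E=\bigcap_tG_t$. On $G_t$ we have $m(H_t)\ge0.98\gamma\ge\theta$. For the analysis, carry out steps 2 and 3 even if the test in that round rejects, and put $e_t^+=e_t-u_t/2$.

Define
$$\nu_t=\max\{\omega(r_t),\ \alpha_t,\ \kappa/\sqrt{b_t}\}\le1/50,\qquad Q_t^2=\|e_t\|^2+\sigma^2/b_t.$$
Let $\zeta_t$ be the mean of $H_*^{-1}\nabla f_\xi(z^*)$ over the batch of round $t$. It is zero if the full gradient is used. In the next three displays, norms are conditional on a history in $G_t$.

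The vector $\zeta_t$ is centered with second moment at most $\sigma^2/b_t$, so $\|e_t\pm\zeta_t\|_{L^2}\le Q_t$. We have $\|H_*^{-1}\|\le1/\gamma$ and $\|\nabla f(z_t)-H_*e_t\|\le\gamma\omega(r_t)\|e_t\|$. The batch mean of $\nabla f_\xi(z_t)-\nabla f_\xi(z^*)$ has variance at most $L^2\|e_t\|^2/b_t$. Hence
$$\|H_*^{-1}g_t-e_t-\zeta_t\|_{L^2}\le2\nu_t\|e_t\|.$$
Next, $\|H_t^{-1}H_*-I\|\le\nu_t/(1-\nu_t)$. Together with Lemma 3.2, this gives
$$\|u_t-H_*^{-1}g_t\|_{L^2}\le\frac{2\nu_t}{1-\nu_t}\|H_*^{-1}g_t\|_{L^2}\le\frac{2\nu_t(1+2\nu_t)}{1-\nu_t}Q_t\le3\nu_tQ_t.$$
Consequently,
$$e_t^+=\tfrac12(e_t-\zeta_t)+\Delta_t,\qquad\|\Delta_t\|_{L^2}\le\tfrac52\nu_tQ_t.\tag{3.5}$$
In particular, the conditional second moment of $e_t^+$ is at most $0.55^2Q_t^2\le Q_t^2/3$.

We have $\sigma^2/b_t\le2^{-t}\rho^2$, and $e_{t+1}=e_t^+$ on $G_{t+1}\subseteq G_t$. Induction therefore gives
$$\mathbb E[\|e_t\|^2\mathbf 1_{G_t}]\le2^{1-t}\rho^2,\qquad\mathbb E[\|e_t^+\|^2\mathbf 1_{G_t}]\le2^{-t}\rho^2.\tag{3.6}$$
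This proves (3.4).

If $G_t$ holds and $\|e_t^+\|\le r_{t+1}$, then $\|u_t\|\le2(r_t+r_{t+1})\le4r_t$. So $G_{t+1}$ also holds, unless the test rejects. By Lemma 3.4, (3.6) and Markov's inequality,
$$\Pr(\mathcal E^c)\le\delta+\sum_{t\ge0}\frac{2^{-t}\rho^2}{r_{t+1}^2}=\delta+\sqrt2\,\delta\sum_{t\ge0}2^{-t/2}<6\delta.$$

**(iii)** The calls to Solve cost $O(\mathcal CT)$. There are at most $1+\log_2T$ tests, each with $\beta\ge\delta/(2T)$. Their total cost is
$$O\big(\mathcal C\log^6(d\kappa T/\delta)\big)=O\big(\mathcal CT+\mathcal C\log^6(d\kappa/\delta)\big).$$
The gradients cost
$$\sum_{t<T}\min\{b_t,n\}\le T\min\{2501\kappa^2,n\}+\min\{2^Ts,\ nT\}.$$
Finally, $\min\{\kappa^2,n\}\le\mathcal C$ and $2^Ts\le4\sigma^2/\varepsilon^2$.

**(iv)** Draw the gradient samples for all rounds in advance. On $\mathcal E$, unrolling (3.5) gives
$$e_t=2^{-t}e_0-2^{-t}\sum_{j<t}2^j\zeta_j+\sum_{j<t}2^{j+1-t}\Delta_j.$$
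Now $\nu_j\to0$. By (3.5) and (3.6), $\|\Delta_j\mathbf 1_{\mathcal E}\|_{L^2}=o(2^{-j/2})$. The last sum is thus $o(2^{-t/2})$ in $L^2$ on $\mathcal E$.

Since $b_j-2^js$ is bounded, $\|(2^j-b_j/s)\zeta_j\|_{L^2}=O(2^{-j/2})$, which is summable. Hence, in $L^2$ on $\mathcal E$,
$$e_t=-\frac1{2^ts}\sum_{j<t}b_j\zeta_j+o(2^{-t/2}).$$
The sum consists of $\sum_{j<t}b_j\sim2^ts$ i.i.d. centered vectors with covariance $V$. Solve and Test use a number of queries polynomial in $t$, so $N_t\sim2^ts$ on $\mathcal E$.

Rényi's theorem [21] states that the central limit theorem for i.i.d. square-integrable summands remains valid after conditioning on any fixed event of positive probability. Applying it to $\mathcal E$ completes the proof. ∎

Taking $\theta=\gamma/2$ in (iii) gives (1.1). The covariance in (iv) is the one attained by averaging in stochastic approximation [20]. For a known quadratic with unknown center and additive Gaussian gradient noise, a gradient query amounts to one observation from $\mathcal N(z^*,V)$. Thus $V/N_t$ is the Cramér–Rao covariance, and ShiftFR attains it with all Hessian-vector products included in the count.

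Random restarts, also used in [16], remove all tuning except $L$. We claim no rate for this version.

**Corollary 3.6 (Restarted ShiftFR).** Make independent runs of Algorithm 1, starting a new one whenever the last one stops. For each run, draw $z_0\sim\mathcal N(0,I)$ and an independent integer $k\ge1$ with $\Pr(k=j)=2^{-j}$. Use $\theta=2^{-k}L$, $r=2^{-k}$, $s=8^k$, $\delta=1/12$ and $\alpha_t=1/50$.

If $f$ has a strict local minimax point, the iterates converge almost surely to one, and each such point is the limit with positive probability. Otherwise they almost surely do not converge.

*Proof.* Fix a strict local minimax point. The conditions of Theorem 3.5(ii) hold when $k$ is large and $z_0$ lies in a small ball around it. So a run converges to this point with positive probability. By independence, almost surely some run never stops, and part (i) applies to it.

If no such point exists, then almost surely every run stops. The independent Gaussian starting points then prevent convergence. ∎

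## 4. Lower Bounds

An algorithm *decides* a family of payoffs with error $\delta$ if, for each member, it says correctly with probability at least $1-\delta$ whether the origin is a local minimax point. Any method that stays near local minimax points and leaves other critical points within a given budget yields such a rule.

For strongly-convex-strongly-concave finite sums, Han, Xie and Zhang [15] prove a lower bound of order $\sqrt n$ times the condition number for linear-span methods. The bounds below hold for all randomized algorithms. Part (a) uses the hidden random matrix method; see [7].

**Theorem 4.1 (Optimality).** Let $0<\gamma\le L$ and $\kappa_*=L/\gamma$. All payoffs below are quadratic and satisfy Assumption 2.1.

(a) Let $\kappa_*\ge60$ and $1\le n\le\infty$. There is a family in dimension $O(\kappa_*^2)$, with margins $\pm\gamma$ and $\nabla f_\xi(0)=0$, that takes $\Omega(\kappa_*\min\{\kappa_*,\sqrt n\})$ expected queries to decide with error $1/3$.

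(b) Let $n=\infty$. Let $H$ be any symmetric matrix with $m(H)=\gamma$, and suppose that $L\ge\max\{2\|H\|,8\gamma\}$. There are two payoffs with $\nabla f_\xi(0)=0$, one with Hessian $H$ and one with margin at most $-\gamma$, with the following property. Deciding them with error $\delta$ and at most $N$ queries requires $N\ge\frac{\kappa_*^2}{16}\ln\frac1{4\delta}$.

(c) Let $\sigma\ge3\varepsilon>0$ and $1\le n\le\infty$. There is a family with margin $\gamma$, $\|z^*\|=2\varepsilon$ and $\operatorname{tr}V\le\sigma^2$ on which locating $z^*$ within $\varepsilon$, with probability $2/3$, takes $\Omega(\min\{\sigma^2/\varepsilon^2,n\})$ expected queries.

*Proof.* Parts (a) and (c) write a sum $\varphi_1+\dots+\varphi_{n_0}$, with $n_0\le n$, as an average of $n$ components. Let $h=\lfloor n/n_0\rfloor$, so that $n/h\le2n_0$. Give each $l$ a group of $h$ components equal to $(n/h)\varphi_l$, and set the remaining components to zero. For $n=\infty$, sample from the construction with $n=n_0$.

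**(a)** Put
$$n_0=\min\{n,\lfloor(\kappa_*/60)^2\rfloor\},\qquad k=2\lfloor\kappa_*/(60\sqrt{n_0})\rfloor\ge2.$$
For orthogonal $k\times k$ matrices $O_l$ and blocks $x_l,y_l\in\mathbb R^k$, let
$$\varphi_l=10k\gamma\,x_l^\top(I+O_l)y_l-\tfrac\gamma2(\|x_l\|^2+\|y_l\|^2).$$
The blocks are disjoint, so Assumption 2.1 holds with constant $\sqrt{2n_0}\,(20k+1)\gamma\le L$. We have $H_{yy}=-\gamma I$. The eigenvalues of $H$ are $-\gamma\pm10k\gamma\varsigma$, where $\varsigma$ ranges over the singular values of all the matrices $I+O_l$.

Call $O_l$ *good* if $\sigma_{\min}(I+O_l)\ge1/(5k)$. If all blocks are good, the margin is $\gamma$. If some $\det O_l=-1$, then $I+O_l$ is singular and the margin is $-\gamma$. In that case $S$ has the eigenvalue $-\gamma$, so the origin is not a local minimax point.

We need two facts about Haar matrices.

*A Haar matrix in $SO(k)$ is good with probability at least $9/10$.* For even $k$, its eigenangles in $[0,\pi]$ have one-point density
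$$\frac1\pi\Big(1+2\sum_{j=1}^{k/2-1}\cos^2j\phi\Big)\le\frac k\pi;$$
see [19, Chapter 3]. The singular values of $I+O$ are $2\cos(\phi/2)\ge2(\pi-\phi)/\pi$. Hence $\Pr(\sigma_{\min}(I+O)<t)\le kt/2$.

*For a Haar matrix $O$ in $O(k)$, the results of fewer than $k$ adaptive products with $O$ or $O^\top$ are independent of $\det O$.* Each product reveals a pair $(v,Ov)$. Let $U$ be the span of the vectors $v$ revealed so far. Given the results, $O$ restricts to a uniformly random isometry from $U^\perp$ to $(OU)^\perp$. This follows by induction: fixing one image or preimage of a uniform isometry leaves it uniform between the orthogonal complements. Since $U^\perp\ne\{0\}$, both signs of the determinant remain equally likely.

Now draw the $O_l$ independently from $SO(k)$, conditioned to be good. Suppose that the algorithm makes at most $n_0k/20$ expected queries. Some group $l$ then receives at most $k/20$ expected queries. Let $\mathcal A$ be the event that the algorithm answers "yes" after fewer than $k/2$ queries to this group. By Markov's inequality, $\Pr(\mathcal A)\ge2/3-1/10$.

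If $O_l$ is instead an unconditioned Haar matrix in $SO(k)$, the first fact gives $\Pr(\mathcal A)\ge\frac9{10}\cdot\frac{17}{30}>\frac12$. Each query to group $l$ can be answered by one product with $O_l$ and one with $O_l^\top$. So $\mathcal A$ is determined by at most $k-2$ such products.

By the second fact, $\Pr(\mathcal A)>1/2$ also when $O_l$ is Haar conditioned on $\det O_l=-1$. The answer "yes" is then wrong, which contradicts the error bound. Thus more than $n_0k/20\ge\kappa_*\sqrt{n_0}/1200$ expected queries are needed.

**(b)** If $\lambda_{\max}(H_{yy})=-\gamma$, let $v=(0,v_y)$ with $v_y$ a corresponding unit eigenvector, and put $H'=H+2\gamma vv^\top$. Then $H'_{yy}$ has the eigenvalue $\gamma$.

Otherwise $\lambda_{d_1}(H)=\gamma$. Let $v$ be a corresponding unit eigenvector, and put $H'=H-2\gamma vv^\top$. Then $H'_{yy}\prec0$, and $H'$ has $d_2+1$ eigenvalues at most $-\gamma$. Its Schur complement therefore has a negative eigenvalue.

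In both cases $m(H')\le-\gamma$, and the origin is not a local minimax point of $\frac12z^\top H'z$. With the sign used in $H'$, let
$$f_\xi(z)=\tfrac12z^\top\big(H\pm\tfrac L2\xi vv^\top\big)z,\qquad\xi\in\{-1,1\}.$$
The mean Hessian is $H$ if $\mathbb E\xi=0$, and $H'$ if $\mathbb E\xi=4/\kappa_*\le1/2$. The Kullback–Leibler divergence between these laws is $-\frac12\ln(1-16/\kappa_*^2)\le16/\kappa_*^2$.

The Bretagnolle–Huber inequality [22, Chapter 2] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12\exp(-16N/\kappa_*^2)$.

**(c)** Let $n_0=\min\{n,\lfloor\sigma^2/(8\varepsilon^2)\rfloor\}$. Let $a\in\mathbb R^{n_0}$ have independent uniform entries $\pm2\varepsilon/\sqrt{n_0}$. Take $\varphi_l=-\gamma a_lx_l$, and add $\frac\gamma2(\|x\|^2-y^2)$ to every component. Then $z^*=(a,0)$, the margin is $\gamma$, and $\operatorname{tr}V\le2n_0\|a\|^2\le\sigma^2$.

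Suppose that at least half of the groups are never queried. Reversing their signs preserves all answers and moves $z^*$ by at least $2\sqrt2\,\varepsilon$. The conditional probability of success is then at most $1/2$. With at most $n_0/20$ expected queries, the overall probability of success is at most $1/10+1/2<2/3$. ∎

**Remark 4.2 (The players' condition numbers).** Let $\mu_x,\mu_y\le L/8$, and consider
$$H=\begin{pmatrix}\mu_x-L/4&\sqrt{L\mu_y}/2\\ \sqrt{L\mu_y}/2&-\mu_y\end{pmatrix}.$$
It has $S=\mu_x$, $\|H\|\le L/2$, determinant $-\mu_x\mu_y$, and an eigenvalue at most $-L/8$. Its margin is therefore at most $8\mu_x\mu_y/L$. By Theorem 4.1(b), Proposition 2.3(d) and Lemma 3.4, the worst-case cost of recognizing a strict local minimax point from fresh samples is $\tilde\Theta(\kappa_x^2\kappa_y^2)$.

**Remark 4.3 (Radius of attraction).** If $H$ is $M$-Lipschitz, Theorem 3.5(ii) applies with $r=\gamma/(50M)$. For fixed $\delta$, the resulting radius has optimal order. Indeed,
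$$f=\frac{\gamma^3}{M^2}\Big(1-\cos\frac{Mx}{\gamma}\Big)-\frac\gamma2y^2$$
has an $M$-Lipschitz Hessian and strict local minimax points of margin $\gamma$ spaced $2\pi\gamma/M$ apart. From a midpoint, no algorithm converges to each of the two neighbors with probability above $1/2$.

## 5. Conclusion

We have shown that an algorithm can converge to strict local minimax points, and only to them, using sampled derivatives, linear memory and no explicit Hessian inverse. The margin determines the cost of recognizing such a point, and the covariance $V$ determines the cost of locating it.

The bounds match up to logarithms in terms of $L$, $\gamma$, $n$, $\sigma$ and $\varepsilon$. We have not optimized the logarithmic factors, and for small $n$ we do not claim optimality in terms of $\kappa_x$ and $\kappa_y$. Degenerate local minimax points, treated with exact oracles in [3, 4, 16], are outside the scope of our theorem.
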